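# Ranks of Solutions to Gaussian Common Information on General Graphs: A Sharp Ledermann Bound for Sparse Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wyner's common information of a Gaussian vector in $\mathbb R^n$ is attained by a factor model, found by constrained minimum determinant factor analysis (CMDFA). Moharrer and Wei showed that for a Markov chain this model has $n-1$ or $n-2$ factors. We replace the chain by an arbitrary concentration graph $G$. For connected $G$, the numbers of factors that occur are exactly the integers from the minimum semidefinite rank of $G$ to $n-1$. Our main result holds for almost every choice of parameters: a model with $n-r$ factors and positive noise variances must satisfy $r(r+\beta)\le 2n\beta$, where $\beta=\sum_v 1/(1+\deg v)$. This is Ledermann's bound when $G$ is complete, and an integer refinement of it is attained for every possible value of $\beta/n$. For connected $G$ and almost all parameters we also have $r\le (n+1)/2$. Equality is possible only on triangular cacti, where we give the extremal solutions in closed form. For connected chordal graphs we determine all ranks that CMDFA takes on open sets of parameters. For Markov chains of order $m$, these are the ranks $n-r$ with $1\le r\le m$ and $r(r+1)/2\le n$.

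**Keywords:** Factor Analysis, Common Information, Gaussian Graphical Models, Ledermann Bound

## I. Introduction

Wyner's common information [1] is the least rate of shared randomness from which separate terminals can simulate dependent sources. For a vector $\mathbf X=(X_1,\dots,X_n)$, it is the minimum of $I(\mathbf X;\mathbf Y)$ over all $\mathbf Y$ that make the coordinates conditionally independent. Closed forms are known for equicorrelated Gaussian vectors [2], for two Gaussian blocks [3], and for certain circulant covariances [4].

Moharrer and Wei [5] studied the Gaussian problem under the name CMDFA and asked how many coordinates the optimal $\mathbf Y$ needs. For a latent star with three outputs, they found the exact region in which one coordinate suffices. Hasan, Wei and Moharrer [6] extended this to all stars. For an observed Markov chain, [5, Theorem 5] states that $n-1$ or $n-2$ coordinates are needed, so a chain allows almost no dimension reduction. The following example shows that sparse graphs with cycles can behave very differently.

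*Example 1:* Let $n=5$, and let the graph consist of two triangles sharing a vertex. Let $\Sigma^{-1}$ have entry $-1$ on each edge, diagonal entry $3$ at the shared vertex, and diagonal entry $4$ elsewhere. By Theorem 4 below, the common information is $\frac12\log\frac{25}{3}$ and the optimal $\mathbf Y$ has two coordinates. It still has two after any small perturbation of the nonzero entries. A chain on five vertices needs four coordinates, and almost every unrestricted $5\times5$ covariance matrix needs at least three.

The last statement is an instance of the Ledermann bound [7], proved by Shapiro [8]: for almost every $\Sigma$, a model with $n-r$ factors has $r(r+1)/2\le n$. Sparse models form a null set, so that theorem does not apply to them. Example 1 shows that its conclusion fails for them as well.

Several neighboring questions have been studied. The use of $\Sigma^{-1}$ to obstruct rank reduction is classical in the Frisch problem [9]. The least rank of a positive semidefinite matrix with a given graph is a well-known parameter [10], [11], but there the edge entries may be chosen freely. Typical ranks in matrix completion [12] concern missing entries that are free, whereas ours are zero.

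For the closely related max-cut semidefinite program, E.-Nagy, Laurent and Varvitsiotis [13] bound the *smallest* rank of an optimal solution. Bhardwaj and Narayanan [14] realize every rank allowed by the dense bound with a unique optimum. Our question corresponds instead to the nullity of the slack matrix, which bounds the *largest* rank. Hong, Lee and Wei [15] observed numerically that the largest rank exceeds the dense bound with positive probability on the graph of Example 1.

In this paper we extend the chain theorem of [5] to all connected graphs. We then prove a sharp Ledermann bound for every graph, which is our main result. For chordal graphs we find exactly which ranks persist under perturbation.

Section II sets up the problem. Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Formulation

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$. Let $\mathbb S(G)$ be the space of real symmetric matrices whose off-diagonal entries vanish outside $E$. Its dimension is $N=n+|E|$.

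A *model on $G$* is a vector $\mathbf X\sim\mathcal N(0,\Sigma)$ with $K=\Sigma^{-1}\succ0$ such that, for $i\ne j$, we have $K_{ij}\neq0$ exactly when $ij\in E$. These matrices $K$ form an open subset of $\mathbb S(G)$. The words "open" and "almost every" refer to this subset.

A *factor decomposition* is an identity $\Sigma=AA'+D$ with $D=\operatorname{diag}(d_i)\succ0$. Its number of factors is $\operatorname{rank}(\Sigma-D)$. The CMDFA problem [4], [5] is

$$
C(\mathbf X)=\min\Big\{\tfrac12\log\frac{|\Sigma|}{|D|}\;:\;D\succ0\text{ diagonal},\ \Sigma-D\succeq0\Big\}.\tag{1}
$$

Its solution $D^*$ is unique by strict convexity. We write $k^*=\operatorname{rank}(\Sigma-D^*)$.

It is convenient to work with

$$
M=D^{-1}-K,\tag{2}
$$

which has the same graph as $K$.

*Lemma 1:* Let $K\succ0$, and let $D\succ0$ be diagonal. Then $M$ and $\Sigma-D$ have equal rank, and $M\succeq0$ if and only if $\Sigma-D\succeq0$. Moreover, $D=D^*$ if and only if $M\succeq0$ and there is $W\succeq0$ with $MW=0$ and $W_{ii}=d_i$ for all $i$.

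*Proof:* We have $\Sigma-D=\Sigma MD$, and inversion reverses the semidefinite order. By the optimality conditions [5, Theorem 1], a feasible $D$ is optimal if and only if there is $T\succeq0$ with $(\Sigma-D)T=0$ and $T_{ii}=1/d_i$. Put $W=DTD$. ∎

A rank $k$ is *typical* for $G$ if $k^*=k$ on a nonempty open set of models. Let $\rho(G)$ be the largest $r$ such that every model in some nonempty open set has a factor decomposition with $n-r$ factors. The sets involved are semialgebraic, so each either has interior or has measure zero. Hence, **for almost every model on $G$, every factor decomposition has at least $n-\rho(G)$ factors**, and $k^*$ is a typical rank.

Finally, let $\ell(n)$ be the largest integer $r$ with $r(r+1)/2\le n$.

*Remark 1:* Lower bounds on the number of factors also constrain non-Gaussian latent variables. Suppose $\mathbf Y$ makes the $X_i$ conditionally independent and $I(\mathbf X;\mathbf Y)<\infty$. Then $D=\mathbb E\operatorname{Cov}(\mathbf X|\mathbf Y)$ is diagonal and positive definite, and $\Sigma-D$ is the covariance of $\mathbb E[\mathbf X|\mathbf Y]$.

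## III. Main Results

We begin with the ranks that occur for at least one model. Let $\operatorname{mr}_+(G)$ be the least rank of a positive semidefinite matrix in $\mathbb S(G)$ whose edge entries are all nonzero. The following theorem is proved in Appendix I.

**Theorem 1:** Let $G$ be connected. The values of $k^*$ over all models on $G$ are exactly the integers $k$ with $\operatorname{mr}_+(G)\le k\le n-1$.

*Remark 2:* A connected graph has $\operatorname{mr}_+(G)=n-1$ if and only if it is a tree [11]. So trees are exactly the connected graphs on which $k^*$ is always $n-1$. In particular, the alternative $n-2$ in the chain theorem of [5] never occurs.

### A. A Ledermann Bound for Every Graph

The low ranks in Theorem 1 may need very special parameters. For example, the complete graph has $\operatorname{mr}_+=1$. We now bound the reduction available to almost every model. Put

$$
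\beta=\sum_{v\in V}\frac1{1+\deg v},\qquad J_v=1+|\{i<v: iv\in E\}|.\tag{3}
$$

The numbers $J_v$ depend on how the vertices are numbered. Our main theorem is proved in Appendix II.

**Theorem 2:** Let $G$ be any graph on $n$ vertices, and let $\rho=\rho(G)$.

(a) For every numbering of the vertices, the $\rho$ smallest of $J_1,\dots,J_n$ sum to at most $n$.

(b) For every integer $p\ge1$,
$$
p\rho\le n+\binom p2\beta.\tag{4}
$$
Consequently,
$$
\rho(\rho+\beta)\le2n\beta.\tag{5}
$$

(c) If $G$ is connected, then $\rho\le(n+1)/2$. Equality holds if and only if $G$ is a *triangular cactus*, that is, a graph built from one vertex by repeatedly attaching a triangle at a single existing vertex.

*Remark 3:* The complete graph has $\beta=1$, and (5) is then the Ledermann bound. In general $\beta\le n/(\delta+1)$, where $\delta$ is the minimum degree. So almost every model satisfies
$$
k^*\ge n\Big(1-\sqrt{2/(\delta+1)}\Big).
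$$
Also, $\beta$ is at most the independence number $\alpha(G)$ by the Caro–Wei inequality [16]. This gives $\rho\le\sqrt{2n\alpha(G)}$.

### B. Chordal Graphs

Chordal graphs are the graphs of decomposable Gaussian models. A connected chordal graph has a *perfect numbering*: for each $v>1$, the set $\operatorname{pa}(v)=\{i<v:iv\in E\}$ is a nonempty clique. Fix such a numbering, and let $1\in B\subseteq V$. Define vectors in $\mathbb R^B$ recursively by

$$
h_b=e_b\quad(b\in B),\qquad h_v=\sum_{i\in\operatorname{pa}(v)}\theta_{vi}h_i\quad(v\notin B).\tag{6}
$$

Set
$$
q(B)=\max_\theta\ \dim\operatorname{span}\{h_vh_v':v\in V\},\qquad c(B)=\sum_{b\in B}J_b.
$$
Thus $q(B)$ is the rank of the matrix $[(h_i'h_j)^2]$ at almost every $\theta$. The next theorem and its corollary are proved in Appendix III.

**Theorem 3:** Let $G$ be connected and chordal. Its typical ranks are exactly $n-\rho(G),\dots,n-1$, and

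$$
\rho(G)=\max\{|B|:\ 1\in B,\ q(B)=c(B)\}.\tag{7}
$$

So on a chordal graph, the least number of factors that suffices on some open set is also attained by the convex program (1) on some open set.

**Corollary 1:** Suppose $G$ is connected and its blocks are complete graphs of sizes $n_1,\dots,n_t$. Then

$$
\rho(G)=1+\sum_{s=1}^t\big(\ell(n_s)-1\big).\tag{8}
$$

*Remark 4 (sharpness of Theorem 2):* The quantities $n$, $\beta$, $\rho$ and $k^*$ add over components. By (8), equality holds in (4) for every disjoint union of complete graphs of sizes $\binom p2$ and $\binom{p+1}2$, where $p\ge2$. These graphs realize every rational value of $\beta/n$ in $(0,1]$.

For a connected example, join $t$ complete graphs of size $\binom{p+1}2$ at one vertex. Then $\rho=1+t(p-1)$, $\beta\le t$ and $n\le t\binom{p+1}2$. Hence
$$
\frac{\rho}{\sqrt{2n\beta}}\ge\frac{p-1}{\sqrt{p(p+1)}}\longrightarrow1\qquad(p\to\infty).
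$$
In all these examples, Theorem 3 shows that CMDFA itself attains rank $n-\rho$ on an open set.

### C. Triangular Cacti

On the extremal graphs of Theorem 2(c), the models of least rank can be described explicitly. For a triangle $Q=\{i,j,l\}$, define

$$
\gamma_{Q,i}=-\frac{K_{ij}K_{il}}{K_{jl}},\qquad\mu_i=K_{ii}+\sum_{Q\ni i}\gamma_{Q,i}.\tag{9}
$$

The following theorem is proved in Appendix IV.

**Theorem 4:** Let $G$ be a triangular cactus with $t\ge1$ triangles, so that $n=2t+1$. Every model on $G$ has $k^*\ge t$. Equality holds if and only if all $\gamma_{Q,i}$ are positive and, in each triangle $Q$, none of the three numbers $\sqrt{\gamma_{Q,i}/\mu_i}$ exceeds the sum of the other two. In that case

$$
d_i^*=\frac1{\mu_i},\qquad C(\mathbf X)=\frac12\log\frac{\prod_i\mu_i}{|K|}.\tag{10}
$$

*Remark 5:* For a latent star with three outputs and nonzero loadings, we have $t=1$. The ratios $\gamma_{Q,i}/\mu_i$ are then proportional to the three signal-to-noise ratios. This case of Theorem 4 is [5, Theorem 3].

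### D. Markov Chains of Any Order

A *Markov chain of order $m$*, where $1\le m<n$, is a model on the graph in which $ij\in E$ exactly when $1\le|i-j|\le m$. The following theorem is proved in Appendix V.

**Theorem 5:** For Markov chains of order $m$, the value $k^*=n-r$ occurs if and only if $1\le r\le m$. It is typical if and only if, in addition, $r(r+1)/2\le n$.

For example, when $n=20$ and $m=10$, the ranks $10,\dots,19$ all occur, but only $15,\dots,19$ occur on sets of positive measure.

## IV. Conclusion

We determined all CMDFA ranks on every connected graph, and we proved a sharp bound on the dimension reduction available to almost every model on a given graph. On open sets of parameters, trees save one dimension, complete graphs save up to about $\sqrt{2n}$, and triangular cacti save up to $(n+1)/2$. No connected graph saves more.

The exact description of typical ranks is proved here only for chordal graphs. Whether the typical ranks of every connected graph are $n-\rho(G),\dots,n-1$ is left open.

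## Appendix I: Proof of Theorem 1

For $M\succeq0$ of nullity $r$, let $H$ be an $n\times r$ matrix whose columns form a basis of $\ker M$. Denote its rows by $h_v'$. We use the following standard fact here and in Appendix III.

**(R)** If $z\ne0$ and $H'z=0$, then $z$ lies in the range of $M$. The matrix $M-zz'/(z'M^+z)$ is then positive semidefinite of nullity $r+1$, where $M^+$ is the pseudoinverse.

By Lemma 1, the optimal matrix (2) is positive semidefinite, singular, and has graph $G$. So $\operatorname{mr}_+(G)\le k^*\le n-1$.

For the converse, call $M\succeq0$ *admissible* if its graph is exactly $G$ and every $h_v$ is nonzero. Given such an $M$, put
$$
W=\epsilon HH',\qquad d_v=W_{vv},\qquad K=D^{-1}-M.
$$
For small $\epsilon>0$ we have $K\succ0$, so $K$ defines a model on $G$. Lemma 1 gives $k^*=\operatorname{rank}M$. It remains to find an admissible matrix of every rank in the stated range.

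A matrix attaining $\operatorname{mr}_+(G)$ is admissible. Indeed, if $h_v=0$, then (R) with $z=e_v$ lowers its rank without changing its graph.

Now let $M$ be admissible with nullity $r\ge2$. The $h_v$ are nonzero and span $\mathbb R^r$, and $G$ is connected. So some edge $ij$ has $h_i$ and $h_j$ linearly independent. Choose $\lambda$ such that $\xi=h_i+\lambda h_j$ is parallel to no $h_v$, and put $z=e_i+\lambda e_j$.

For small $\epsilon>0$, the matrix $M+\epsilon zz'$ has graph $G$. Its kernel is $\{Hy:\xi'y=0\}$, which has dimension $r-1$. No coordinate vanishes identically on this kernel, by the choice of $\xi$. So the new matrix is admissible, and we can repeat the step until the nullity is one. ∎

## Appendix II: Proof of Theorem 2

We use standard properties of the dimension of semialgebraic sets [17]. Dimension is preserved by closure and by semialgebraic injections, and it does not increase under semialgebraic maps. The dimension of a finite union is the largest dimension of its members. If all fibers of a map have the same dimension, then the dimensions of image and fiber add.

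*1) The basic count.* Fix a numbering. As in the theory of orthogonal representations [18], we examine Gram vectors one vertex at a time. Write a positive semidefinite $M\in\mathbb S(G)$ as $M_{ij}=g_i'g_j$, and define
$$
B(M)=\big\{b:\ g_b\in\operatorname{span}\{g_j:j>b\}\big\}.
$$
The nullity of $M$ is $|B(M)|$. Let $\mathcal F_B$ be the set of such matrices with $B(M)=B$, and put $c(B)=\sum_{b\in B}J_b$. Let $\pi:\mathbb S(G)\to\mathbb R^E$ record the edge entries. Call $B$ *dominant* if $\dim\pi(\mathcal F_B)=|E|$.

A model $K$ has a decomposition with $n-r$ factors if and only if some positive semidefinite $M\in\mathbb S(G)$ of nullity $r$ satisfies $\pi(M)=-\pi(K)$. One direction is Lemma 1. For the other, $K+M$ is diagonal and positive definite, so it can serve as $D^{-1}$. Every vector of nonzero edge entries belongs to some model. Therefore, in any numbering,
$$
\rho(G)=\max\{|B|:B\text{ is dominant}\}.
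$$

Let $M\in\mathcal F_B$ and $b\in B$, and put $I_b=\{j>b:j\notin B\}$. The vectors $g_j$ with $j\in I_b$ form a basis of $\operatorname{span}\{g_j:j>b\}$. Expanding $g_b$ in this basis gives

$$
M_{ib}=\sum_{j\in I_b}M_{ij}\,\phi_b(j)\quad(i\le b),\qquad\phi_b=M[I_b,I_b]^{-1}M[I_b,b].\tag{11}
$$

Call a diagonal or edge position $(i,j)$ with $i\le j$ *free* if $j\notin B$. There are $N-c(B)$ free positions. The right side of (11) involves only free entries and prescribed zeros, so the free entries determine $M$. Hence $\dim\mathcal F_B\le N-c(B)$. Since $N=n+|E|$, we obtain

$$
B\text{ dominant}\ \Longrightarrow\ c(B)\le n.\tag{12}
$$

This proves (a).

*2) Proof of (b).* In any numbering, take a dominant $B$ of size $\rho$. Since $J_b\ge p-(p-J_b)_+$, inequality (12) gives
$$
p\rho\le n+\sum_{v\in V}(p-J_v)_+.
$$
Now choose the numbering uniformly at random, as in the usual proof of the Caro–Wei inequality [16]. Then $J_v$ is uniform on $\{1,\dots,1+\deg v\}$, so
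$$
\mathbb E(p-J_v)_+\le\binom p2\frac1{1+\deg v}.
$$
Taking expectations proves (4).

For (5), put $x=\rho/\beta$ and choose an integer $p\ge1$ with $p-1\le x\le p$. Then
$$
\frac n\beta\ \ge\ px-\binom p2\ =\ \frac{x^2+x}2+\frac{(p-x)(x-p+1)}2\ \ge\ \frac{x^2+x}2.
$$

*3) Proof of (c).* Number the vertices so that each $v>1$ has an earlier neighbor. Then $J_1=1$ and $J_v\ge2$ for $v>1$. Part (a) gives $2\rho-1\le n$.

Suppose $G$ is a triangular cactus with $t$ triangles. Any three positive numbers are the off-diagonal entries of a rank-one positive semidefinite $3\times3$ matrix. Summing one such matrix for each triangle, we realize every positive edge vector with rank at most $t$. So $\rho\ge n-t=(n+1)/2$.

Conversely, suppose $\rho=(n+1)/2$. We use induction on $n$, the case $n=1$ being trivial. Let $n\ge3$, and let $B$ be dominant of size $\rho$. By (12), we have $1\in B$, $J_b=2$ for every other $b\in B$, and $c(B)=n$. There are thus exactly $|E|$ free entries. Since $\dim\mathcal F_B\ge|E|$, their values on $\mathcal F_B$ fill a set with nonempty interior.

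Let $b=\max B>1$, and let $a$ be its only earlier neighbor. Let $S$ be the vertex set of the component containing $b$ in the subgraph induced on $\{b,\dots,n\}$. Here $I_b=\{b+1,\dots,n\}$, and $\phi_b$ is supported on $S\setminus\{b\}$.

For each $j\in S\setminus\{b\}$, the rational function $\phi_b(j)$ of the free entries is not identically zero. To see this, evaluate it at edge entries $-1$ and large diagonal entries. By the Neumann series, $M[I_b,I_b]^{-1}$ is then entrywise positive within each component of the graph on $I_b$. The component of $j$ contains a neighbor of $b$, so $\phi_b(j)<0$.

Let $i<b$ with $i\ne a$. Then (11) reads $\sum_jM_{ij}\phi_b(j)=0$. This holds on an open set of free entries, and hence identically. The variables $M_{ij}$ do not occur in $\phi_b$, so $i$ has no neighbor in $S$. Thus $a$ is the only vertex outside $S$ with a neighbor in $S$, and $G-S$ is connected.

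Project the vectors $g_i$, $i\notin S$, onto the orthogonal complement of $\operatorname{span}\{g_j:j\in S\}$. That span has dimension $|S|-1$. Only $g_a$ changes, and no off-diagonal inner product changes. We obtain a positive semidefinite matrix in $\mathbb S(G-S)$ with nullity $\rho-1$ and the same edge entries as $M$. Hence
$$
\frac{n-1}2\le\rho(G-S)\le\frac{n-|S|+1}2,
$$
so $|S|\le2$.

Since $B$ is dominant, $M_{ab}$ is not identically zero on $\mathcal F_B$. By (11), $a$ therefore has a neighbor $j\in S\setminus\{b\}$. So $S=\{b,j\}$, and $\{a,b,j\}$ is a triangle attached at $a$. The graph $G-S$ again attains equality, and induction completes the proof. ∎

## Appendix III: Proofs of Theorem 3 and Corollary 1

We use a perfect numbering and the notation of Appendices I and II. A vertex $b$ lies in $B(M)$ exactly when some null vector of $M$ has its first nonzero coordinate at $b$. Hence the first $v$ rows of $H$ have rank $|B(M)\cap\{1,\dots,v\}|$.

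*1) Parametrization.* Cholesky elimination on a chordal graph creates no fill [19]. It shows that $\mathcal F_B$ is parametrized bijectively by

$$
M=\sum_{v\notin B}\tau_v(e_v-\theta_v)(e_v-\theta_v)',\qquad\tau_v>0,\quad\theta_v\in\mathbb R^{\operatorname{pa}(v)}.\tag{13}
$$

Indeed, if $n\in B(M)$, the last row of $M$ is zero. Otherwise the last row determines the term with $v=n$. Subtracting that term leaves the Gram matrix of the $g_i$ projected orthogonally to $g_n$. This matrix lies in $\mathbb S(G-n)$, because $\operatorname{pa}(n)$ is a clique, and we continue by induction. Conversely, the same recursion recovers $B$ and the parameters from any sum of the form (13).

Thus $\dim\mathcal F_B=N-c(B)$, and the vectors (6) are the rows of a basis matrix $H$ of $\ker M$.

*2) If $1\in B$, then $q(B)\le c(B)$, and equality makes $n-|B|$ typical.* Let $\Omega\subseteq\mathcal F_B$ be the set on which every $h_v$ is nonzero and the matrices $h_vh_v'$ span a space of dimension $q(B)$. Both conditions are Zariski open in the parameters. Both can be met, the first by taking all $\theta_{vi}>0$. So $\dim\Omega=N-c(B)$.

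For $M\in\Omega$, consider the diagonal matrices $D$ such that
$$
d_v=h_v'\Lambda h_v\ \text{ for some }\Lambda\succ0,\qquad D^{-1}-M\succ0.
$$
They form a relatively open subset of a linear space of dimension $q(B)$. This subset is nonempty, since $\Lambda$ may be taken small. So the pairs $(M,D)$ form a semialgebraic set of dimension $N-c(B)+q(B)$.

By Lemma 1, $D$ is the unique CMDFA solution for $K=D^{-1}-M$. Hence the map $(M,D)\mapsto K\in\mathbb S(G)$ is injective, which gives $q(B)\le c(B)$. If equality holds, the image has nonempty interior. After removing the hyperplanes on which an edge entry vanishes, we obtain an open set of models with $k^*=n-|B|$.

*3) Choice of $B$.* A subset of a dominant set is dominant. Indeed, if $B_0\subseteq B$, then letting suitable $\tau_v$ tend to zero in (13) shows that $\mathcal F_B\subseteq\overline{\mathcal F_{B_0}}$. Adding vertex $1$ also preserves dominance, because its term in (13) is diagonal.

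Fix $1\le r\le\rho(G)$. There is therefore a dominant set of size $r$ containing $1$. Among all such sets, choose $B$ to maximize
$$
\nu(B)=\sum_{v=1}^n|B\cap\{1,\dots,v\}|.
$$
We claim that, for each $b\in B$, the vectors $h_i$ with $i\in\operatorname{pa}(b)$ are linearly independent for generic $\theta$.

Suppose this fails for some $b$. Then these vectors are dependent for every $\theta$. For each $M\in\mathcal F_B$, choose $z\ne0$ supported on $\operatorname{pa}(b)$ with $H'z=0$, and scale it so that $z'M^+z=1$. Put
$$
M_\eta=M-zz'+(z+\eta e_b)(z+\eta e_b)'.
$$
This matrix lies in $\mathbb S(G)$, because $\operatorname{pa}(b)\cup\{b\}$ is a clique. By (R), it is positive semidefinite with nullity at least $r$. Since $M_\eta\to M$ as $\eta\to0$, the nullity is exactly $r$ for small $\eta$, and the kernels converge. Lower semicontinuity of rank then gives
$$
|B(M_\eta)\cap\{1,\dots,v\}|\ge|B\cap\{1,\dots,v\}|\quad\text{for all }v.
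$$

Every null vector $y$ of $M_\eta$ satisfies $z'y+\eta y_b=0$. For $\eta\ne0$, its first nonzero coordinate therefore cannot be at $b$, so $b\notin B(M_\eta)$. Thus, for small $\eta\neq0$, the set $B(M_\eta)$ has size $r$, contains $1$, and has a strictly larger value of $\nu$.

It follows that $\mathcal F_B$ is covered by the closures of finitely many $\mathcal F_{\tilde B}$ with $|\tilde B|=r$, $1\in\tilde B$ and $\nu(\tilde B)>\nu(B)$. Applying $\pi$, we see that one of these sets $\tilde B$ is dominant. This contradicts the choice of $B$ and proves the claim.

*4) This $B$ satisfies $q(B)=c(B)$.* By dominance and Sard's theorem, the polynomial map $(\tau,\theta)\mapsto\pi(M)$ has surjective derivative somewhere, and hence generically. Choose such a point at which the claim of step 3 also holds.

Differentiate $MH=0$ along any parameter direction and multiply on the left by $H'$. This gives
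$$
\sum_v\dot M_{vv}\,h_vh_v'+\sum_{ij\in E}\dot M_{ij}\,(h_ih_j'+h_jh_i')=0.
$$
The edge entries of $\dot M$ can be prescribed arbitrarily. So for every edge $ij$, the matrix $h_ih_j'+h_jh_i'$ lies in $\operatorname{span}\{h_vh_v'\}$. The same inclusion arises for extreme points of graph elliptopes in [13, Lemma 2.3].

The span therefore contains the $c(B)$ matrices
$$
h_bh_i'+h_ih_b',\qquad b\in B,\quad i\in\operatorname{pa}(b)\cup\{b\}.
$$
We check that they are independent. A linear relation among them has the form $\sum_b(e_b\xi_b'+\xi_be_b')=0$, where $\xi_b$ is a combination of the $h_i$ with $i\in\operatorname{pa}(b)\cup\{b\}$. By (6), $\xi_b$ is supported on $\{a\in B:a\le b\}$. Reading the entries $(a,b)$ with $a\le b$ gives $\xi_b=0$. The parent vectors are independent by step 3, and $h_b=e_b$ lies outside their span. So the relation is trivial, and $q(B)\ge c(B)$.

By step 2, $q(B)=c(B)$ and $n-r$ is typical. This holds for every $1\le r\le\rho(G)$. Every typical rank lies between $n-\rho(G)$ and $n-1$, by the definition of $\rho$ and Lemma 1. Together with step 2, this also proves (7). ∎

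*Proof of Corollary 1.* Start from vertex $1$ and number the blocks one at a time, so that each block $Q$ consists of one old vertex followed by new vertices. This numbering is perfect. Given $B\ni1$, let $p_Q-1$ be the number of new vertices of $Q$ that lie in $B$.

Vertex $1$ contributes one to both $q(B)$ and $c(B)$. For generic $\theta$, the vectors $h_v$ on $Q$ are nonzero and span a space of dimension $p_Q$. So $Q$ adds at most
$$
\min\Big\{|Q|,\binom{p_Q+1}2\Big\}-1
$$
to $q(B)$. It adds at least $2+\dots+p_Q=\binom{p_Q+1}2-1$ to $c(B)$. Hence $q(B)=c(B)$ forces $p_Q\le\ell(|Q|)$ in every block.

Conversely, take $p_Q=\ell(|Q|)$ and put the first $p_Q-1$ new vertices of each block in $B$. Assign the pairwise sums of the first $p_Q$ vectors of the block to $\binom{p_Q}2$ of its remaining vertices. Let any further vertices copy the vector of the old vertex. The block then adds exactly $\binom{p_Q+1}2-1$ to both $c(B)$ and the dimension of the span. Now (7) gives (8). ∎

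## Appendix IV: Proof of Theorem 4

Number the vertices in order of attachment. Each triangle is then $\{a,b,j\}$ with $\operatorname{pa}(b)=\{a\}$ and $\operatorname{pa}(j)=\{a,b\}$. Expand a feasible $M=D^{-1}-K$ as in (13). The number of terms equals $\operatorname{rank}M$.

Only the term with $v=j$ can contribute to $M_{bj}=-K_{bj}\ne0$. So $\operatorname{rank}M\ge t$, with equality exactly when
$$
M=\sum_Qz_Qz_Q',\qquad z_Q\text{ supported on }Q.
$$
In such a sum, $z_Q(i)z_Q(j)=-K_{ij}$ on each edge of $Q$. These three equations have a real solution if and only if the $\gamma_{Q,i}$ are positive. The solution is then unique up to sign and satisfies $z_Q(i)^2=\gamma_{Q,i}$. Therefore a decomposition with $t$ factors exists if and only if all $\gamma_{Q,i}>0$, and in that case $d_i=1/\mu_i$.

Write the matrix $W$ of Lemma 1 as a Gram matrix. This $D$ is optimal if and only if there are vectors $y_i$ with
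$$
\|y_i\|^2=\frac1{\mu_i},\qquad\sum_{i\in Q}z_Q(i)\,y_i=0\quad\text{for every }Q.
$$
The three summands have lengths $\sqrt{\gamma_{Q,i}/\mu_i}$, so the triangle inequalities are necessary.

They are also sufficient. Construct the $y_i$ in the plane, in order of attachment. When a triangle is reached, only one of its three summands has been fixed. The inequalities allow the other two to close a possibly degenerate triangle with the required side lengths.

Substituting $D$ in (1) gives (10). ∎

## Appendix V: Proof of Theorem 5

Let $M$ have the graph of a chain of order $m$. Since $M_{i,i+m}\ne0$, row $i$ of $My=0$ determines $y_{i+m}$ from earlier coordinates. So the nullity is at most $m$.

Now sum the matrices $\mathbf 1_S\mathbf 1_S'$ over the $n-m$ sets $S$ of $m+1$ consecutive vertices. The result has the required graph and rank $n-m$. Hence $\operatorname{mr}_+=n-m$, and Theorem 1 gives the first assertion.

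The natural numbering is perfect, with $J_v=\min\{v,m+1\}$. Since $\rho\le m$, Theorem 2(a) gives $\rho(\rho+1)/2\le n$. Thus $\rho\le r_0$, where $r_0=\min\{m,\ell(n)\}$.

Take $B=\{1,\dots,r_0\}$, so that $c(B)=\binom{r_0+1}2$. With $h_b=e_b$ on $B$, choose the remaining vectors $h_v\in\mathbb R^{r_0}$ so that:

- every $r_0$ consecutive vectors form a basis;
- the matrices $h_vh_v'$ span all symmetric $r_0\times r_0$ matrices.

Each condition is Zariski open and can be met. For the second, use the vectors $e_a+e_b$ with $a<b$, for which there is room because $n\ge\binom{r_0+1}2$. So both conditions hold for a generic choice.

Each $h_v$ with $v>r_0$ is then a combination of the preceding $r_0$ vectors, whose indices lie in $\operatorname{pa}(v)$. The configuration therefore has the form (6), and $q(B)=c(B)$. Theorem 3 gives $\rho=r_0$ and shows that the typical ranks are exactly $n-r_0,\dots,n-1$. ∎
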